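# Provable Training of Sinusoidal Networks for Modular Addition: A Sharp Width–Sample Tradeoff and Length Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sinusoidal units can represent addition modulo $p$ at every sequence length, but the evidence that training such networks succeeds has been experimental. We prove that it succeeds for two-layer sine–cosine networks trained on the squared loss by noisy gradient descent with weight decay, from Gaussian initialization and at a large output scale. For every training set we determine the width at which a given test input becomes correctly classified. Up to logarithmic factors, the logarithm of this width is the least number of training examples that must be added and subtracted to obtain the test example.

For sums of $m$ tokens, polynomial width and time suffice with $p^\beta$ samples for every $\beta>(m+1)/2$, under any input distribution. For uniform inputs and $1<\beta<(m+1)/2$, the necessary and sufficient width for this procedure is $\exp(\widetilde\Theta(p^{(m+1-2\beta)/(m-1)}))$. Sufficiently wide networks reach the optimal sample size $\widetilde{\mathcal O}(p)$. One extra example of length $m+1$ gives exact length generalization. In particular, $p^{1.51}$ random entries of the addition table and a single three-term sum yield, in polynomial time, a network that is correct on all sequences up to any fixed length.

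## 1 Introduction

Modular addition is a standard test of whether gradient training can discover an algorithm from examples (Power et al., 2022). Tokens and labels are one-hot vectors, so their numerical values are hidden from the learner. Permutation-equivariant kernel methods need a constant fraction of all inputs (Mohamadi et al., 2024), while trained networks develop Fourier features and generalize (Nanda et al., 2023).

Huang and Li (2025) proposed that a periodic activation makes this task provably easier to learn. They showed that a width-2 sine network represents the sum at all lengths, and that any interpolating sine network of constant width generalizes from $\widetilde{\mathcal O}(p)$ samples. Their generalization theorems assume that a good network has already been found. That training finds one, and that it extrapolates to unseen lengths, they observed experimentally.

We analyze the training process itself and find that its outcome obeys one rule:

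> *The trained network classifies an example correctly when that example is a short signed sum of training examples, and the width determines how short the sum must be.*

The rule comes from periodicity. In polar coordinates, the vote of a neuron for class $c$ on input $x$ is a cosine with integer frequency vector $(x,e_c)$. Training tilts the law of the neurons by the exponential of a positive combination of such cosines, one per example. The expansion of this exponential contains exactly the signed sums of the training frequencies, all with positive coefficients. A signed sum of true equations is true. Hence every wrong class has equilibrium score exactly zero, and the correct class has a positive score as soon as such a sum reaches it.

Our contributions are as follows.

1. **A description of the trained network.** Let $r_S(x)$ be the length of the shortest such sum. At finite width $d$ and in discrete time, with both layers trained together, the network is correct on $x$ when $\log d\ge\widetilde\Omega(r_S(x))$. It is near chance when $\log d$ is below $r_S(x)$ (Thm. 4.3). This holds for every training set.

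2. **Polynomial-time learning under any input distribution.** For every fixed $m$ and $\beta>(m+1)/2$, a network of polynomial width learns $m$-term addition from $p^\beta$ samples, out of $\Theta(p^m)$ possible inputs. At width $\exp(\widetilde{\mathcal O}(p))$, the sample size drops to $\widetilde{\mathcal O}(p)$ (Thm. 5.2, Cor. 5.3).

3. **A sharp width–sample tradeoff.** Between these two ends we prove upper and lower bounds on $\log d$ that match up to logarithmic factors. The exponent $(m+1)/2$ is therefore the exact threshold for this procedure to succeed at polynomial width (Thm. 5.4).

4. **Exact length generalization.** For uniform data we determine which lengths the network extrapolates to, and show that it is correct on every input of those lengths once it is wide enough (Thm. 6.1, Cor. 6.2).

Our setting differs from the experiments of Huang and Li. We use sine–cosine pairs, the squared loss, injected noise and a large output scale. Sec. 7 discusses what this leaves open.

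## 2 Related work

**Training dynamics on modular arithmetic.** Mohamadi et al. (2024) proved that large-margin quadratic networks generalize from $\widetilde{\mathcal O}(p^{5/3})$ entries of the addition table, and showed experimentally that training finds them. Tian (2025) bounded the sample size at which Fourier features remain local optima of a per-neuron objective. Kunin et al. (2025) and He et al. (2026a,b) analyzed how such features emerge from small initial outputs on the complete table. Kim (2026) solved a trilinear model from a symmetric initialization. Rubin et al. (2024) studied the Langevin equilibrium by methods of statistical physics. We know of no earlier work that determines the width needed at each sample size for this task.

**Noisy training of wide networks.** Our algorithm is a finite-width form of mean-field Langevin dynamics (Mei et al., 2018), with the output scale of Chizat et al. (2019). Width is known to trade against data for sparse parities (Edelman et al., 2023; Suzuki et al., 2023). Our convergence proof uses the relative-entropy method for propagation of chaos (Chen et al., 2022; Lacker and Le Flem, 2023). The positivity argument is the one behind the first Griffiths inequality for plane rotors (Ginibre, 1970).

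**Lattices and short dependencies.** Predicting by membership in the lattice generated by the examples is the closure algorithm of Helmbold et al. (1992). Our tradeoff has the shape known for spectral algorithms on random $(m+1)$-XOR (Raghavendra et al., 2017; Wein et al., 2019). Its combinatorial counterpart is the hypergraph Moore bound (Guruswami et al., 2022; Hsieh et al., 2023), recently proved without logarithmic loss (Bandeira et al., 2026; Schmidhuber and Hastings, 2026). Those results give dependencies modulo 2; see Brakensiek et al. (2026) for integer dependencies. We need short integer dependencies with a coefficient $\pm1$. We obtain them by adapting the decomposition of Hsieh et al. (2023) and the edge-coloring viewpoint of Hsieh et al. (2025).

**Length generalization.** Standard networks can fail to extrapolate parity to longer inputs (Abbe et al., 2023). Huang et al. (2025) proved length generalization for transformers trained with chain-of-thought supervision. Our networks see only final answers and make one forward pass.

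## 3 Model setup

**Notation.** We identify $[p]=\{0,\dots,p-1\}$, $p\ge2$, with $\mathbb Z/p\mathbb Z$. The Euclidean and Frobenius norms are both written $|\cdot|$. Unspecified constants are absolute unless a subscript shows their dependence. Tildes hide polylogarithmic factors.

**Task and data.** As in Huang and Li (2025), a sequence $s_{1:m}\in[p]^m$ is presented as the count vector $x=\sum_ie_{s_i}$, with label $y(x)=\sum_aa\,x_a \bmod p$. Let $\mathcal X_m$ be the set of inputs of length $\|x\|_1=m$, and $\mathcal X=\bigcup_{m\ge1}\mathcal X_m$. Let $\mathcal D_m$ be the law of $x$ for independent uniform tokens. A training set $S$ consists of at most $n$ inputs $x_i$ of length at most $L$, with labels $y_i=y(x_i)$. Repeated inputs are kept once.

**Model.** For $W\in\mathbb R^{d\times p}$ and $V=(V',V'')\in\mathbb R^{p\times2d}$, the score vector is
$$s^\theta(x)=\frac{\alpha}{d}\big(V'\cos(Wx)+V''\sin(Wx)\big),\qquad\theta=(W,V).$$
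This is a sine network whose units share weights in pairs, with biases $0$ and $\pi/2$. The length-uniform construction of Huang and Li is the case $d=1$. The predictor $h_\theta(x)$ is the class of highest score, and ties count as errors.

**Training.** All weights start i.i.d. $\mathcal N(0,\sigma^2)$. With independent standard Gaussian vectors $\xi_k$, we run
$$\theta_{k+1}=\theta_k-\frac{\eta d}{\lambda}\nabla J(\theta_k)+\sqrt{2\eta}\,\xi_k,\qquad J(\theta)=\frac1{2\alpha^2}\sum_i|s^\theta(x_i)-e_{y_i}|^2+\frac{\lambda}{2d}|V|^2\tag{1}$$
for $T/\eta$ steps and return the last iterate. The procedure is equivariant under permutations of the tokens and of the labels, so it has no knowledge of their values.

The parameters $\lambda,\sigma\in(0,1]$ are arbitrary. With $P=npL/(\lambda\sigma)$ and a sufficiently large absolute constant $C_0$, we assume throughout that
$$\alpha\ge P^{C_0},\qquad d\ge\alpha^2,\qquad\eta\le d^{-C_0},\qquad C_0\log d\le T\le d.\tag{2}$$
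For $\eta=d^{-C_0}$, training takes $d^{\mathcal O(1)}$ operations. In asymptotic statements we fix $\lambda,\sigma$ and take $\alpha=P^{C_0}$.

## 4 What the trained network computes

**Definition 4.1 (Derivation length).** Let $u(x)=(x,e_{y(x)})\in\mathbb Z^{2p}$. The *derivation length* $r_S(x)$ is the least $r$ such that
$$u(x)=\pm u(x_{i_1})\pm\dots\pm u(x_{i_r})$$
for training inputs $x_{i_1},\dots,x_{i_r}$, with repetitions allowed. It is $\infty$ if no such expression exists.

**Example 4.2.** Writing inputs as pairs of tokens,
$$u(1,4)=u(2,3)+u(1,5)-u(2,4)+u(4,4)-u(3,5).$$
So these five examples force $(1,4)$ to share its label with $(2,3)$, whatever numbers the tokens stand for.

**Theorem 4.3 (Width and derivation length).** *For every training set $S$, the network returned by (1) satisfies the following.*

1. *If $d\ge(\alpha R)^{6R}$ for an integer $R\ge1$, then with probability at least $1-d^{-1/2}$ we have $\|s^\theta(x_i)-e_{y_i}\|_\infty\le3\lambda$ for all $i$, and*
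$$h_\theta(x)=y(x)\quad\text{for every }x\in\mathcal X\text{ with }r_S(x)\le R.$$
2. *If $x$ has length at most $L$ and $d\le\alpha^{r_S(x)-1}$, then $\mathbb P[h_\theta(x)=y(x)]\le2/p$.*

App. A outlines the proofs, and App. B proves this theorem.

**Remark 4.4 (Feature learning is essential).** Without data, the noise makes the rows of $W$ uniform modulo $2\pi$. The resulting kernel is $\mathbb E\cos(w\cdot(x-x'))=\mathbf 1\{x=x'\}$, which predicts nothing outside $S$. The whole test signal comes from the small change that the data cause in the law of $W$.

## 5 Generalization in distribution

Thm. 4.3 turns sample complexity into a combinatorial question: how many examples force a short derivation?

**Definition 5.1 (Admissible pair).** A pair of positive integers $(N,R)$ is *admissible* for $\mathcal X'\subseteq\mathcal X$ if any $N$ distinct inputs in $\mathcal X'$ include one with derivation length at most $R$ with respect to the others.

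**Theorem 5.2 (Short derivations).** *For $m\ge2$, the following pairs, rounded up, are admissible for $\mathcal X_m$.*

1. *$N=C_{m,\beta}\,p^\beta$ and $R=C_{m,\beta}$, for any $\beta>(m+1)/2$.*
2. *$N=C_m\,p\,(p/\ell)^{(m-1)/2}\log p$ and $R=C_m\,\ell\log p$, for any $1\le\ell\le p/2$.*
3. *$N=R=Cp\log(pm)$. This pair is admissible for $\mathcal X_1\cup\dots\cup\mathcal X_m$ as well.*

**Corollary 5.3 (Distribution-free learning).** *Let $(N,R)$ be admissible for $\mathcal X'$. Draw $n$ training inputs and a test input $X$ independently from any distribution on $\mathcal X'$. If $d\ge(\alpha R)^{6R}$, then*
$$\mathbb P[h_\theta(X)\ne y(X)]\le\frac N{n+1}+\frac1{\sqrt d}.$$

The first pair gives learning in polynomial time. The third gives sample complexity $\widetilde{\mathcal O}(p)$, which matches the $\Omega(p)$ lower bound of Huang and Li for label-permutation-equivariant learners. The second interpolates between them, and it cannot be improved beyond logarithms.

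**Theorem 5.4 (Sharp width–sample tradeoff).** *Fix $m\ge2$ and $1<\beta<(m+1)/2$. Train on $n=\lceil p^\beta\rceil$ samples from $\mathcal D_m$, and put*
$$\ell_*=p\,(p/n)^{2/(m-1)}\sim p^{(m+1-2\beta)/(m-1)}.$$
*There are constants $C,c>0$, independent of $p$, such that as $p\to\infty$ through primes the expected accuracy on $\mathcal D_m$*

1. *tends to $1$ if $\log d\ge C\ell_*\log^6p$;*
2. *is at most $2/p+p/n$, and so tends to $0$, if $\log d\le c\,\ell_*\log p$.*

The proofs are in App. C. The lower bound concerns the procedure (1)–(2). It cannot hold for all learners, since integer linear algebra decides whether $r_S(x)<\infty$ in polynomial time.

## 6 Exact learning and length generalization

For uniform data, a small test error improves to correctness on every input, including inputs of lengths never seen.

**Theorem 6.1 (Derivations at every length).** *Let $(N,R)$ be admissible for $\mathcal X_m$, $m\ge2$, and let $\delta\in(0,1)$. Suppose $S$ contains at least*
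$$200mN\lceil\log_2(2/\delta)\rceil+2p\log(4p/\delta)$$
*independent samples from $\mathcal D_m$, together with any other examples. With probability at least $1-\delta$:*

1. *$r_S(x)<\infty$ if and only if $\|x\|_1-m$ is an integer combination of the numbers $\|x_i\|_1-m$.*
2. *$r_S(x)\le Cm^2R$ for all $x\in\mathcal X_m$.*
3. *If $S$ contains an input of length $m+1$, then $r_S(x)\le Cm^2(m+\|x\|_1)R$ for all $x\in\mathcal X$.*

**Corollary 6.2 (Exact length generalization).** *Fix $m\ge2$. Train on $n$ samples from $\mathcal D_m$ and one arbitrary example of length $m+1$. With probability at least $1-2/p$, the network is correct on every input of length at most $M$ in either of these cases.*

1. *$M$ and $\beta>(m+1)/2$ are fixed, $p$ is large, $n=\lceil p^\beta\rceil$, and $d\ge p^{C_{m,\beta,M}}$.*
2. *$M$ is arbitrary, $n=\lceil C_mp\log^2p\rceil$, and $\log d\ge C_m\,pM\log p\,\log(\alpha M)$.*

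By comparison, no bias-free two-layer ReLU network is exact at two consecutive lengths, whatever its width and however it is trained (Huang and Li, 2025, Thm. 4.4).

In the regime (2), test scores are small and longer inputs need more width. Neither holds for networks that nearly minimize the weight-decay penalty among interpolants. Derivation length governs these networks too.

**Proposition 6.3 (Near-minimum-norm networks).** *Let $d$ and $\alpha$ be arbitrary, and suppose every class occurs in $S$. Suppose that for some $0\le\tau\le1/p$,*
$$\max_i\|s^\theta(x_i)-e_{y_i}\|_\infty\le\tau,\qquad\alpha^2|V|^2/d\le p(1+\tau).$$
*Then $\|s^\theta(x)-e_{y(x)}\|_\infty\le17\,r_S(x)\sqrt{p\tau}$ whenever $r_S(x)<\infty$. If $p$ divides $d$, the hypothesis holds with $\tau=0$ for every network that minimizes $|V|$ subject to $s^\theta(x_i)=e_{y_i}$ for all $i$.*

So with the $\widetilde{\mathcal O}(p)$ examples of Cor. 6.2(2), these minimizers output exactly $e_{y(x)}$ at every length. The proofs are in App. D.

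## 7 Conclusion

Noisy gradient descent on a sinusoidal network implicitly adds and subtracts the equations it was trained on, and its width bounds how many it can combine. This gives a training guarantee for modular addition, the full tradeoff between width and data, and exact length generalization.

Several questions remain. Our polynomials have large degree. The exact vanishing of the wrong scores uses paired units and the squared loss, so untied sine networks and cross-entropy need another argument. We also do not show that training reaches the networks of Prop. 6.3. Such a result would explain the extrapolation to hundreds of tokens that Huang and Li observe at moderate width.

## A Proof outlines

**Training (Sec. 4).** We construct a self-consistent law $\mu$ for one neuron and read its scores from a power series with nonnegative terms. A Lyapunov argument shows that the trained network is within about $d^{-1/2}$ of $\mu$. The prediction is correct when the equilibrium score exceeds this error. Otherwise the fluctuations dominate, and they are nearly isotropic Gaussian.

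**Generalization in distribution (Sec. 5).** We build an edge-colored graph whose edges represent differences of examples. A short closed walk that uses some color exactly once is a derivation. The lower bound counts minimal linear dependencies modulo $p$.

**Length generalization (Sec. 6).** If most inputs have short derivations, then so do all additive relations among typical tokens. A few further examples express every other token and every label through typical tokens.

## B Proofs for the training dynamics

Put $\varepsilon=1/\alpha$ and $\kappa=1/\lambda$. We write $\mathrm{poly}$ for a quantity at most $P^C$, with $C$ absolute and independent of $C_0$. By (2), a large $C_0$ makes $\mathrm{poly}\cdot\sqrt\varepsilon$ smaller than any required fixed power of $1/P$. In this appendix $n$ is the number of distinct training inputs.

A neuron is $\vartheta=(w,v)$, with $w\in(\mathbb R/2\pi\mathbb Z)^p$ and $v=v'+\mathrm iv''\in\mathbb C^p\cong\mathbb R^{2p}$. Define
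$$\phi_{x,c}(\vartheta)=\operatorname{Re}(\bar v_ce^{\mathrm iw\cdot x}),\qquad\phi_x=(\phi_{x,c})_{c},\qquad\Phi=(\phi_{x_i})_i,\qquad Y=(\varepsilon e_{y_i})_i.$$
If $\nu$ is the empirical measure of the $d$ neurons, then $s^\theta(x)=\alpha\,\nu(\phi_x)$. The update (1) is the Euler scheme for
$$\mathrm d\vartheta_j=\big[-(0,v_j)+\kappa\nabla\Phi(\vartheta_j)^\top(Y-\nu_t(\Phi))\big]\mathrm dt+\sqrt2\,\mathrm dB_j.\tag{3}$$
We analyze (3) and return to (1) in Lem. B.5.

Let $\mu_0$ be the law under which $w$ is uniform and $v\sim\mathcal N(0,I_{2p})$ is independent of $w$. Put $D_x=1+|x|^2$. For inputs of length at most $L$, differentiation gives
$$|\nabla\phi_{x,c}|^2\le L^2(1+|v|^2),\qquad\nabla\phi_x\nabla\phi_x^\top\succeq I,\qquad\mu_0(\nabla\phi_x\nabla\phi_{x'}^\top)=\mathbf 1\{x=x'\}D_xI.\tag{4}$$

### B.1 The equilibrium

**Lemma B.1.** *There is $a\in[\varepsilon/4,2\varepsilon]^n$ such that $U=\sum_ia_i\phi_{x_i,y_i}$ and the probability measure $\mu=e^U\mu_0/Z$ satisfy the following.*

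1. *For $x\in\mathcal X$ and $c\ne y(x)$, $\mu(\phi_{x,c})=0$. With $r=r_S(x)$,*
$$\tfrac12\big(\varepsilon/(8r)\big)^r\le\mu(\phi_{x,y(x)})\le C(2n\varepsilon)^r,$$
*where both bounds are $0$ if $r=\infty$.*
2. *$\kappa(Y-\mu(\Phi))=(a_ie_{y_i})_i$.*
3. *$\mu_0\big((\mathrm d\mu/\mathrm d\mu_0-1)^2\big)\le16n^2\varepsilon^2$, and $\mu$ satisfies a log-Sobolev inequality with an absolute constant.*

*Proof.* We first prove (1) and (3) for every $a$ in the cube. Write $U=\langle v,A(w)\rangle$, where $A_c(w)=\sum_{i:y_i=c}a_ie^{\mathrm iw\cdot x_i}$. Then $|A|\le2n\varepsilon\le1$, and $A$ has Lipschitz constant at most $2n\varepsilon L\le1$. Integrating out $v$ gives $1\le Z\le e^{2n^2\varepsilon^2}\le2$. It also shows that under $\mu$:

- $w$ has density $e^{|A|^2/2}/Z$, which is within $4n^2\varepsilon^2$ of $1$;
- $v=A(w)+z$, with $z$ an independent standard Gaussian.

The first claim of (3) follows from $\mu_0(e^{2U})\le e^{8n^2\varepsilon^2}$. The circle and the Gaussian satisfy log-Sobolev inequalities. These survive products, bounded changes of density and Lipschitz images (Bakry et al., 2014, Ch. 5). Since $(w,z)\mapsto(w,A(w)+z)$ is $2$-Lipschitz, the second claim follows.

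For (1), write $v_c=|v_c|e^{-\mathrm i\psi_c}$. Under $\mu_0$ the vector $(w,\psi)$ is uniform on the $2p$-torus and independent of the moduli. Also $\phi_{x,c}=|v_c|\cos\langle(w,\psi),(x,e_c)\rangle$. Therefore
$$\mu_0(\phi_{x,c}U^k)=2^{-k}\sum_{i_1,\dots,i_k}\Big(\prod_la_{i_l}\Big)\mu_0\Big(|v_c|\prod_l|v_{y_{i_l}}|\Big)\,\#\Big\{\text{signs}:(x,e_c)=\sum_l\pm u(x_{i_l})\Big\}.\tag{5}$$
We have $\mu(\phi_{x,c})=Z^{-1}\sum_k\mu_0(\phi_{x,c}U^k)/k!$, and all terms are nonnegative. The homomorphism
$$\operatorname{val}(\xi,\zeta)=\sum_{b\in[p]}b\,(\xi_b-\zeta_b)\bmod p\tag{6}$$
vanishes on every $u(x_i)$ and equals $y(x)-c$ on $(x,e_c)$. So (5) is zero if $c\ne y(x)$.

If $c=y(x)$, then (5) is zero for $k<r$. For $k=r$ it is at least $(\varepsilon/8)^r$, because the moduli are independent and have mean at least $1$. This gives the lower bound. For the upper bound, let $\bar\rho=n^{-1}\sum_i|v_{y_i}|$. Then $\sum_{k\ge r}|U|^k/k!\le(2n\varepsilon)^re^{\bar\rho}$, and $\mu_0(|v_c|e^{\bar\rho})\le C$ by Cauchy–Schwarz and Jensen.

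It remains to choose $a$. The coordinates $c\ne y_i$ of (2) hold by (1). For the others,
$$\mu(\phi_{x_i,y_i})=a_i+O_i(a),\qquad O_i(a)=\sum_{j\ne i,\;y_j=y_i}a_j\,\mu\big(\cos(w\cdot(x_i-x_j))\big).$$
The inputs are distinct, so each cosine has mean zero under $\mu_0$. Hence $|O_i|\le8n^3\varepsilon^3\le\varepsilon/2$. Condition (2) reads $a_i=(\varepsilon-O_i(a))/(1+\lambda)$. The right side maps the cube continuously into itself, so Brouwer's theorem gives a solution. ∎

### B.2 Convergence at finite width

Let $Q_t=\nu_t(|v|^2)$. Let $\rho_t$ be the joint law of the neurons under (3), and $H_t=\mathrm{KL}(\rho_t\,\|\,\mu^{\otimes d})/d$.

**Lemma B.2.** *The solution of (3) does not explode, and $\mathbb E\,e^{d(Q_t-4p)/8}\le6$ for all $t$. Consequently $\mathbb EQ_t^k\le C_kp^k$ and $\mathbb E[Q_t^2\,\mathbf 1\{Q_t>5p\}]\le Cp^2/d$.*

*Proof.* Since $\Phi$ is linear in $v$, the drift of $Q$ is
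$$-2Q+4p+2\kappa\langle\nu(\Phi),Y-\nu(\Phi)\rangle\le-2Q+4p+\kappa|Y|^2/2\le-2Q+5p.$$
Its quadratic variation has rate $8Q/d$. So $\Lambda=e^{d(Q-4p)/8}$ has drift at most
$$\frac d8\Big(5p-\frac32Q\Big)\Lambda\le\frac{dp}8(6-\Lambda),$$
as one checks separately for $Q\ge4p$ and $Q<4p$. Also $\mathbb E\Lambda_0\le(4/3)^{dp}e^{-dp/2}\le1$. Stopping and Fatou's lemma give the first two claims. The moment bounds follow from the tail $\mathbb P[Q_t>4p+s]\le6e^{-ds/8}$. ∎

**Lemma B.3.** *If $|f|\le b\,(1+|v|^2)$, then $\mathbb E|(\nu_t-\mu)(f)|^2\le Cp^2b^2(H_t+1/d)$.*

*Proof.* Take $b=1$. Put $\Xi=(\nu-\mu)(f)$ and $\widetilde\Xi=\min(|\Xi|/p,9)$. Under $\mu$, the function $f$ has subexponential norm at most $Cp$. Bernstein's inequality therefore gives $\mu^{\otimes d}(e^{cd\widetilde\Xi^2})\le2$ for a small absolute $c>0$. By the Donsker–Varadhan inequality, $cd\,\mathbb E\widetilde\Xi^2\le dH_t+\log2$ under $\rho_t$. Finally, $|\Xi|\le9p$ when $Q\le5p$, and $|\Xi|\le2Q$ otherwise. Lem. B.2 bounds the second case. ∎

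**Lemma B.4.** *If $t\ge T/2$ and $|f|\le b\,(1+|v|^2)$, then $\mathbb E|(\nu_t-\mu)(f)|^2\le\mathrm{poly}\cdot b^2/d$.*

*Proof.* By Lem. B.3 it suffices to prove $H_t\le\mathrm{poly}/d$. Put
$$\Delta=(\nu_t-\mu)(\Phi),\qquad G=\nu_t(\nabla\Phi\nabla\Phi^\top)\succeq0.$$
By Lem. B.1(2), the drift in (3) equals $\nabla\log\mu(\vartheta_j)-\kappa\nabla\Phi(\vartheta_j)^\top\Delta$.

We use the entropy inequality for two diffusions with noise $\sqrt2\,\mathrm dB$ (Lacker and Le Flem, 2023, Eq. (1.5) and Lem. 3.1). After Young's inequality, it states that their relative entropy grows at rate at most $-\frac12\mathcal I+\frac12\mathbb E|\text{difference of drifts}|^2$, in integrated form. Here $\mathcal I$ is the relative Fisher information. It applies because our drifts are smooth and, by Lem. B.2, have moments of all orders. Compare (3) with the stationary Langevin diffusion of $\mu^{\otimes d}$. The tensorized log-Sobolev inequality gives
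$$H_t'\le-cH_t+\frac{\kappa^2}2\,\mathbb E\,\Delta^\top G\Delta.\tag{7}$$

Let $\mathcal A$ be the Langevin generator of $\mu$. Then $\mathcal A\phi_x=-D_x\phi_x+\nabla\phi_x\nabla U$ and $\mu(\mathcal A\phi_x)=0$. Itô's formula gives
$$\begin{aligned}\mathrm d(\nu_t-\mu)(\phi_x)={}&\Big[-D_x(\nu_t-\mu)(\phi_x)+(\nu_t-\mu)(\nabla\phi_x\nabla U)-\kappa\,\nu_t(\nabla\phi_x\nabla\Phi^\top)\Delta\Big]\mathrm dt\\&+\frac{\sqrt2}d\sum_j\nabla\phi_x(\vartheta_j)\,\mathrm dB_j.\end{aligned}\tag{8}$$
By (4), for $x$ of length at most $L$, the entries of $\nabla\phi_x\nabla U$ are at most $2n\varepsilon L^2(1+|v|^2)$ in absolute value. Apply (8) to the training inputs, and use $D_x\ge1$, Young's inequality and Lems. B.2–B.3:
$$\begin{aligned}\tfrac12(\mathbb E|\Delta|^2)'&\le-\tfrac12\mathbb E|\Delta|^2+\tfrac12\mathbb E|(\nu_t-\mu)(\nabla\Phi\nabla U)|^2-\kappa\,\mathbb E\Delta^\top G\Delta+\tfrac1d\mathbb E\operatorname{tr}G\\&\le-\tfrac12\mathbb E|\Delta|^2-\kappa\,\mathbb E\Delta^\top G\Delta+\mathrm{poly}\cdot(\varepsilon^2H_t+1/d).\end{aligned}$$
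Add $\kappa$ times this to (7). The terms containing $G$ have a nonpositive sum, and $\mathrm{poly}\cdot\varepsilon^2\le c/2$. Thus $\mathcal E=H+\frac\kappa2\mathbb E|\Delta|^2$ satisfies $\mathcal E'\le-c'\mathcal E+\mathrm{poly}/d$ for an absolute $c'>0$.

At initialization $U$ has mean zero, so $H_0\le3p\log(C/\sigma)+\log Z$. Also $\mathbb E|\Delta_0|^2\le\mathrm{poly}$. Hence $H_t\le\mathrm{poly}\cdot(e^{-c't}+1/d)$, and $T\ge C_0\log d$ finishes the proof. ∎

### B.3 Discretization

**Lemma B.5.** *The laws of the last iterate of (1) and of the solution of (3) at time $T$ are within $1/d$ in total variation.*

*Proof.* Lift $W$ to $\mathbb R^{d\times p}$, and let $\mathbf b$ be the drift of the whole system (3). It is at most quadratic in $V$, with coefficients that are trigonometric polynomials in $W$ of degree at most $2L$. Since $d\ge P$,
$$|\mathbf b(\theta)|\le d^C(1+Q),\qquad|\mathbf b(\theta)-\mathbf b(\theta')|\le d^C(1+Q+Q')\,|\theta-\theta'|.$$
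Let $\underline t=\eta\lfloor t/\eta\rfloor$. Lem. B.2 gives $\mathbb E|\theta_t-\theta_{\underline t}|^4\le d^C\eta^2$ along (3). The iterates of (1) are interpolated by the process with drift $\mathbf b(\theta_{\underline t})$. Both drifts are locally bounded and neither process explodes, so we may compare them by Girsanov's theorem, as in Dalalyan (2017). The relative entropy of (3) with respect to the interpolated process is at most
$$\frac14\int_0^T\mathbb E|\mathbf b(\theta_t)-\mathbf b(\theta_{\underline t})|^2\,\mathrm dt\le d^C\,T\eta,$$
where the expectation is under (3). Now apply (2) and Pinsker's inequality. ∎

### B.4 Proof of Thm. 4.3

**Part 1.** Put $\gamma=\frac12(8\alpha R)^{-R}$. If $r_S(x)\le R$, then by Lem. B.1 the vector $\mu(\phi_x)$ is a multiple of $e_{y(x)}$ with coefficient at least $\gamma$. There are at most $(2n+1)^R$ such inputs, and $|\phi_{x,c}|\le1+|v|^2$ at every length. By Lem. B.4 and Markov's inequality, the probability that $|(\nu_T-\mu)(\phi_{x,c})|\ge\gamma/2$ for some such $x$ and some $c$ is at most
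$$\frac{\mathrm{poly}\cdot(2n+1)^R(8\alpha R)^{2R}}d\le\frac{(\alpha R)^{3R}}{2d}\le\frac1{2\sqrt d}.$$
Outside this event, all these inputs are classified correctly.

By Lem. B.1(2), $\alpha\|Y-\mu(\Phi)\|_\infty\le2\lambda$. Also $\mathbb P[\alpha|\Delta_T|>\lambda]\le\mathrm{poly}\cdot\alpha^2/d\le1/(4\sqrt d)$. This gives the bound on the training residuals. Lem. B.5 adds $1/d$ to the failure probability.

**Part 2.** Since $d\ge\alpha^2$, we have $r_S(x)\ge3$, so $x\notin S$. By Lem. B.1(1) and $2n\sqrt\varepsilon\le1$,
$$\sqrt d\,|\mu(\phi_x)|\le\mathrm{poly}\cdot\varepsilon.\tag{9}$$
We show that $\zeta_t=\sqrt d\,(\nu_t-\mu)(\phi_x)$ is nearly an isotropic Gaussian at time $T$.

Let $t\ge T/2$ and $G_x=\nu_t(\nabla\phi_x\nabla\phi_x^\top)$. Combining (4), Lem. B.1(3), Lem. B.4 and $1/d\le\varepsilon^2$ gives
$$\mathbb E|G_x-D_xI|^2+\mathbb E|\nu_t(\nabla\phi_x\nabla\Phi^\top)|^2\le\mathrm{poly}\cdot\varepsilon^2.\tag{10}$$
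Since $G_x\succeq I$, Lévy's characterization lets us write (8) as
$$\mathrm d\zeta_t=(-D_x\zeta_t+\mathrm{err}_t)\,\mathrm dt+(2G_x)^{1/2}\,\mathrm dB'_t$$
for a Brownian motion $B'$ in $\mathbb R^p$. Here $\mathbb E|\mathrm{err}_t|\le\mathrm{poly}\cdot\varepsilon$. For the term containing $\nabla U$, this is Lem. B.4 with $b=2n\varepsilon L^2$. For the term containing $\Delta$, it follows from (10), the bound $d\,\mathbb E|\Delta|^2\le\mathrm{poly}$, and Cauchy–Schwarz.

Solve this linear equation on $[T/2,T]$. We have $|G_x^{1/2}-D_x^{1/2}I|\le|G_x-D_xI|$ and $e^{-T/2}\,\mathbb E|\zeta_{T/2}|\le\mathrm{poly}\cdot\varepsilon$. Together with (9), (10) and Itô's isometry, these give
$$\mathbb E\big|\sqrt d\,\nu_T(\phi_x)-\Gamma\big|\le\mathrm{poly}\cdot\varepsilon,\qquad\Gamma=\sqrt{2D_x}\int_{T/2}^Te^{-D_x(T-t)}\,\mathrm dB'_t.$$
The coordinates of $\Gamma$ are i.i.d. centered Gaussians of variance at least $1/2$. A correct prediction requires either an approximation error above $\sqrt\varepsilon$, or $\Gamma_{y(x)}\ge\max_{c\ne y(x)}\Gamma_c-2\sqrt\varepsilon$. Including Lem. B.5, its probability is at most
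$$\mathrm{poly}\cdot\sqrt\varepsilon+\frac1p+2\sqrt\varepsilon+\frac1d\le\frac2p.\qquad∎$$

## C Proofs for generalization in distribution

### C.1 Short derivations exist

For a word $\omega\in[p]^k$ and a set $I\subseteq\{1,\dots,k\}$ of positions, let $\omega_I=\sum_{i\in I}e_{(i,\omega_i)}\in\mathbb Z^{kp}$. We identify $\omega$ with $\omega_{\{1,\dots,k\}}$.

**Lemma C.1.** *Let $k\ge3$, $1\le\ell\le p/2$, $1<K\le p$, and $t=1+\lfloor9k\ell\log(kp)/\log K\rfloor$. If $\mathcal F\subseteq[p]^k$ has at least $C_kKt\,(p/\ell)^{k/2}$ words, then some word of $\mathcal F$ is a signed sum of fewer than $4t$ other words of $\mathcal F$, with repetitions allowed.*

*Proof.* Put $q=\ell/p$ and $g_j=1+\lceil q^{j-k/2}\rceil$.

**Step 1: groups.** Repeat the following while more than $pg_1$ words remain. Take the largest $j$ for which some $g_j$ remaining words agree on a common set of $j$ positions, and remove these $g_j$ words as a group. We have $j\ge1$ by pigeonhole, and $j<k$ because the words are distinct.

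At most $pg_1\le3\ell q^{-k/2}\le|\mathcal F|/2$ words are left over. So there is one position set $I_0$, of some size $j$, whose groups contain at least $2^{-k-1}|\mathcal F|$ words. Keep only these groups. By maximality, at most $g_{j+s}$ words of a group take prescribed values on $s$ further positions.

Split the positions outside $I_0$ into sets $I_1,I_2$ whose sizes differ by at most one. Since $j\ge1$, both $j+|I_1|$ and $j+|I_2|$ are at least $k/2$.

**Step 2: a colored multigraph.** The vertices are the vectors $A\in\mathbb Z_{\ge0}^{kp}$. Give them the product geometric law $\pi(A)=(1-q)^{kp}q^{\|A\|_1}$. For each group $\mathcal G$, each pair $\{\omega,\omega'\}\subseteq\mathcal G$ and each $B\in\mathbb Z_{\ge0}^{kp}$, join
$$B+\omega_{I_1}+\omega'_{I_2}\qquad\text{and}\qquad B+\omega'_{I_1}+\omega_{I_2}$$
by an edge of color $\mathcal G$. Its weight is the common $\pi$-value of its endpoints, namely $q^{k-j}\pi(B)$. After negating the coordinates that belong to $I_2$, the two endpoints differ by $\omega'-\omega$.

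At most $X_1(A)X_2(A)$ edges of color $\mathcal G$ meet $A$, where $X_l(A)=\#\{\omega''\in\mathcal G:\omega''_{I_l}\le A\}$. Fix a pair, draw $B\sim\pi$, and let $A$ be either endpoint. Then $X_1(A)$ and $X_2(A)$ depend on disjoint coordinates of $B$, so they are independent. Sort the words $\omega''$ by the set $I'\subseteq I_l$ on which they agree with the word added to $B$. This gives
$$\mathbb EX_l(A)\le\sum_{I'\subseteq I_l}g_{j+|I'|}\,q^{|I_l|-|I'|}\le2^{|I_l|}\big(2+q^{j+|I_l|-k/2}\big)\le3\cdot2^{|I_l|}.$$
Also $\mathbb E\|B\|_1\le2k\ell$.

Put $c_k=36\cdot2^k$. Keep an edge only if $\|B\|_1\le8k\ell$ and $X_1X_2\le c_k$ at both endpoints. By Markov's inequality, this holds with probability at least $1/4$. Each color now occurs at most $c_k$ times at each vertex. The total weight of the kept edges is at least
$$\frac14q^{k-j}\sum_{\mathcal G}\binom{g_j}2\ge2^{-k-4}q^{k/2}|\mathcal F|\ge h,\qquad h:=2Ktc_k,$$
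provided $C_k$ is large enough.

Edges preserve the level $\|A\|_1$, the law $\pi$ is constant on each level, and the total vertex weight is $1$. So some level has at least $h$ times as many edges as vertices. This level is at most $9k\ell$, so it has at most $(kp)^{9k\ell}<K^t$ vertices. Repeatedly deleting vertices of degree below $h$ leaves a nonempty subgraph of minimum degree at least $h$.

**Step 3: a closed walk.** From a fixed vertex of this subgraph, at least $(h-tc_k)^t\ge(h/2)^t$ walks of length $t$ use $t$ distinct colors. At most $(tc_k)^t$ of them have any given set of colors. So at least $K^t$ color sets occur, and two walks with different color sets share their last vertex.

These two walks form a closed walk of length $2t$ in which some color occurs exactly once. Summing the differences $\omega'-\omega$ along it gives zero. The groups are disjoint, so each of the two words on the edge of that color occurs exactly once among the $4t$ terms. ∎

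**Proof of Thm. 5.2.** Let $k=m+1$. Represent each input by the word that lists its tokens in some order, followed by its label. Forgetting the token positions is a linear map that sends this word to $u(x)$. Part 1 is Lem. C.1 with $\ell=1$ and $K=p^{\min(1,\,\beta-k/2)}$. Part 2 is Lem. C.1 with $K=2$.

For part 3, the subset sums of $N$ vectors $u(x)$ take at most $(Nm+1)^{2p}<2^N$ values. So two different subsets have the same sum. After cancelling their intersection, one of the vectors is a signed sum of fewer than $N$ others. ∎

**Proof of Cor. 5.3.** Among the $n+1$ draws, call one *bad* if its derivation length with respect to the other $n$ exceeds $R$. Bad draws are distinct inputs, and by admissibility there are fewer than $N$ of them. Exchangeability gives $\mathbb P[r_S(X)>R]\le N/(n+1)$. Now apply Thm. 4.3(1). ∎

### C.2 Shorter derivations are unlikely

**Lemma C.2.** *Let $p>m\ge2$ with $p$ prime, let $n\ge p$, and put $\ell_*=p(p/n)^{2/(m-1)}$. For $n$ training samples and a test input $X$ from $\mathcal D_m$, we have $\mathbb P[r_S(X)\le c_m\ell_*]\le p/n$.*

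*Proof.* Put $k=m+1$ and work modulo $p$. If $r_S(X)\le c_m\ell_*$, then $u(X)$ belongs to a minimal linearly dependent set of $E$ sampled vectors, with $2\le E\le2c_m\ell_*$. This set has rank $E-1$. Since $m<p$, minimality forces every token and every label that occurs in the set to occur in at least two of its examples.

Partition the $mE$ token slots, and separately the $E$ label slots, according to equality of their values. This gives a *pattern* with $B\le kE/2$ blocks. The pattern determines the matrix of the $E$ equations "sum of tokens minus label equals zero" in the $B$ block values, and this matrix has rank $E-1$. So at most $p^{B-E+1}$ assignments of values fit the pattern, each with probability at most $p^{-mE}$.

There are at most $B^{kE}/B!\le e^BB^{kE-B}$ patterns with $B$ blocks. For small $c_m$ we have $kE\le2p$. So a given set of $E$ samples is minimally dependent with probability at most
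$$p\sum_{B\le kE/2}e^B(B/p)^{kE-B}\le p\,kE\Big(\frac{ekE}{2p}\Big)^{kE/2}.$$
The training samples in the set can be chosen in $\binom n{E-1}\le\frac En(en/E)^E$ ways. Since $\ell_*^{(m-1)/2}=p^{k/2}/n$, the total probability is at most
$$\frac pn\sum_{2\le E\le2c_m\ell_*}kE^2\Big[C_m(E/\ell_*)^{(m-1)/2}\Big]^E.$$
The sum is at most $1$ when $c_m$ is small. ∎

**Proof of Thm. 5.4.** For part 1, use Thm. 5.2(2) with $\ell=\ell_*\log^4p$, which lies in $[1,p/2]$ for large $p$. Then $N=\mathcal O(n/\log p)$ and $R=\mathcal O(\ell_*\log^5p)$. Hence $6R\log(\alpha R)=\mathcal O(\ell_*\log^6p)$, and Cor. 5.3 applies.

For part 2, take $c=c_m/2$. Since $\alpha\ge p$, we have $d\le\alpha^{\lfloor c_m\ell_*\rfloor}$ for large $p$. By Lem. C.2, the hypothesis of Thm. 4.3(2) holds for $X$ with probability at least $1-p/n$. ∎

## D Proofs for length generalization

### D.1 Proof of Thm. 6.1

For $z\in\mathbb Z^{2p}$, let $\|z\|_S$ be the least number of vectors $\pm u(x_i)$ with sum $z$. This function is symmetric and subadditive, and $r_S(x)=\|u(x)\|_S$. Define $\deg(\xi,\zeta)=\sum_a\xi_a-m\sum_c\zeta_c$, so that $\deg u(x)=\|x\|_1-m$. Recall $\operatorname{val}$ from (6). We show that with probability at least $1-\delta$,
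$$\|z\|_S\le9mR\,\|z\|_1\qquad\text{whenever }\operatorname{val}z=0\text{ and }\deg z=0.\tag{11}$$
Below, $e_a$ denotes the basis vector of token $a$ in $\mathbb Z^{2p}$.

**Step 1: typical tokens.** Consider a block of $200mN$ samples. By the proof of Cor. 5.3 and Markov's inequality, with probability at least $1/2$ the inputs of derivation length above $R$ with respect to the block have $\mathcal D_m$-mass at most $1/(100m)$. With probability at least $1-\delta/2$, this holds for one of the first $\lceil\log_2(2/\delta)\rceil$ blocks. Condition on these blocks.

By averaging, we can fix the last $m-2$ tokens so that all but a $1/(100m)$ fraction of the pairs of first tokens give derivation length at most $R$. Call these pairs *good*. Call $a$ *typical* if $(a,t)$ is good for at least $9/10$ of all $t$. At most a $1/(10m)$ fraction of tokens are atypical.

**Step 2: relations among typical tokens.** Let $a,b,a',b'$ be typical with $a-b=a'-b'=h$. Some $t$ makes all four pairs $(a,t)$, $(b,t+h)$, $(a',t)$, $(b',t+h)$ good. The first two share a label, and so do the last two. Adding their vectors with signs $+,-,-,+$ gives
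$$\|(e_a-e_b)-(e_{a'}-e_{b'})\|_S\le4R.\tag{12}$$

Now let $z=\sum_{l\le k}(e_{a_l}-e_{b_l})$ involve only typical tokens, with $\operatorname{val}z=0$. We claim $\|z\|_S\le8Rk$. For $k\le1$ we have $z=0$. Otherwise put $h=a_1-b_1$ and $h'=a_2-b_2$, and choose $t$ with $t$, $t+h$, $t+h+h'$ all typical. By (12), at cost $8R$ we can replace the first two terms by $e_{t+h}-e_t$ and $e_{t+h+h'}-e_{t+h}$. These merge into one difference, and the claim follows by induction.

**Step 3: other tokens and labels.** For each token $a$, a fresh sample has first token $a$ and all other tokens typical with probability at least $1/(2p)$. For each class $c$, it has label $c$ and only typical tokens with probability at least $1/(2p)$, because each token is uniform given the label. With probability at least $1-\delta/2$, the remaining $2p\log(4p/\delta)$ samples contain examples of all these $2p$ kinds.

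Let $z$ be as in (11). Subtract multiples of these examples to cancel first its atypical tokens and then its labels. This uses at most $2\|z\|_1$ training vectors and preserves $\operatorname{val}$ and $\deg$. The remainder is supported on typical tokens, has coordinate sum zero, and has $\ell_1$-norm at most $2m\|z\|_1$. It is therefore a sum of at most $m\|z\|_1$ differences. Step 2 gives $\|z\|_S\le(2+8mR)\|z\|_1$, which proves (11).

**Step 4: conclusion.** The condition in part 1 is necessary because $\deg$ is additive. If it holds, subtract an integer combination of training vectors from $u(x)$ to reach degree zero, and apply (11). Part 2 is (11) for $z=u(x)$. For part 3, let $x^\circ\in S$ have length $m+1$ and put $k=\|x\|_1-m$. Applying (11) to $u(x)-k\,u(x^\circ)$ gives
$$r_S(x)\le|k|+9mR\big(\|x\|_1+1+|k|(m+2)\big)\le Cm^2(m+\|x\|_1)R.\qquad∎$$

**Proof of Cor. 6.2.** Apply Thm. 6.1(3) with $\delta=1/p$, and then Thm. 4.3(1). In case 1, use Thm. 5.2(1) with an exponent strictly between $(m+1)/2$ and $\beta$. All inputs of length at most $M$ then have derivation length bounded by a constant. In case 2, use Thm. 5.2(3), which bounds their derivation length by $C_mMp\log p$. ∎

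### D.2 Proof of Prop. 6.3

Give $\mathbb C^d$ the norm $\|b\|^2=d^{-1}\sum_j|b_j|^2$ and the corresponding inner product. Put $b_c=(\alpha v_{j,c})_j$ and $z(x)=(e^{\mathrm iw_j\cdot x})_j$. Then $s^\theta_c(x)=\operatorname{Re}\langle b_c,z(x)\rangle$ and $\|z(x)\|=1$.

Every class occurs in $S$, so $\|b_c\|\ge1-\tau$ for all $c$. The bound on $|V|$ then gives $\|b_c\|^2\le1+3p\tau\le4$. Hence
$$\|b_{y_i}-z(x_i)\|^2\le3p\tau+2\tau\le4p\tau.$$
Let $\tilde b_c$ be an entrywise nearest point to $b_c$ on the unit circle. Then $\|\tilde b_{y_i}-z(x_i)\|\le4\sqrt{p\tau}$.

With entrywise products, $\chi(\xi,\zeta)=z(\xi)\prod_c\tilde b_c^{-\zeta_c}$ is a homomorphism from $\mathbb Z^{2p}$ to the vectors with unimodular entries. So $\|\chi(\cdot)-\mathbf 1\|$ is symmetric and subadditive. It follows that $\|z(x)-\tilde b_{y(x)}\|\le4r_S(x)\sqrt{p\tau}$.

Choose a training input $x_i$ with $y_i=y(x)$. Then $\|z(x)-z(x_i)\|\le8r_S(x)\sqrt{p\tau}$, and so
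$$\|s^\theta(x)-e_{y(x)}\|_\infty\le16\,r_S(x)\sqrt{p\tau}+\tau\le17\,r_S(x)\sqrt{p\tau}.$$

Finally, suppose $p$ divides $d$. Take $w_{j,a}=2\pi ja/p$ and $\alpha v_{j,c}=e^{2\pi\mathrm ijc/p}$. This network has $s^\theta(x)=e_{y(x)}$ for all $x$, and $\alpha^2|V|^2/d=p$. So every minimum-norm interpolant satisfies the hypothesis with $\tau=0$. ∎
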